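# Fast-Learning Fuzzy ART in Random Order and Fixed Dimension: Polylogarithmically Many Categories in the Conservative Limit, at Most About √n Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Stable Category Learning Theorem of Carpenter, Grossberg, and Rosen limits the size of Fuzzy ART categories but not their number. Here the number is bounded for an arbitrary list of $n$ analog patterns presented in uniformly random order. The system uses complement coding and fast learning, with fixed dimension $M$ and vigilance $0<\rho<1$. For a bounded choice parameter $\alpha$, the expected number of categories is $O(\alpha\sqrt{n\log n}+(\log n)^3(\log\log n)^2)$. For fixed $\alpha>0$ it is $O(\sqrt{n\log\log n})$. In the conservative limit, the expected number of trials on which any weight changes is polylogarithmic, which sharpens one-pass learning. If $M\ge2$ and $\alpha\le M\rho$, some lists with repeated patterns force $\Omega(\alpha\sqrt n/\log(2+1/\alpha)+\log n/\log\log n)$ categories in expectation, and an adversarial order can force $\Omega(n)$. In this parameter range, the worst case over lists in random order is thus determined up to logarithmic factors.

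**Keywords**—Fuzzy ART, Category proliferation, Complement coding, Choice parameter, Random order, On-line clustering.

## 1. INTRODUCTION: FROM THE SIZE OF CATEGORIES TO THEIR NUMBER

Fuzzy ART was introduced by Carpenter, Grossberg, and Rosen (1991) to categorize analog patterns on-line. With complement coding and fast learning, each category is a box in the unit cube. Their Stable Category Learning Theorem states that the boxes only grow and that their sizes never exceed $M(1-\rho)$. It also states that one pass completes learning in the conservative limit $\alpha\to0$.

Complement coding was meant to cure the category proliferation described by Moore (1989). The theorem, however, does not count categories. Nor does it say how many inputs of the first pass cause learning.

Later analyses established template, access, and reset properties and bounded the number of list presentations (Huang, Georgiopoulos, & Heileman, 1995; Georgiopoulos, Dagher, Heileman, & Bebis, 1999). Anagnostopoulos and Georgiopoulos (2002) described the regions of inputs that a category can code. Brito da Silva, Elnabarawy, and Wunsch (2019) survey the field. I know of no earlier sublinear bound on the number of categories that holds for arbitrary analog lists.

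This article proves such bounds when the first pass is shuffled. Nothing is assumed about the patterns, so independent samples from any distribution are included. For fixed $M\ge2$, $0<\rho<1$, and $0<\alpha\le M\rho$, the worst-case expected number of categories lies between the following bounds, up to constant factors.

| Order | Choice parameter | Lower bound | Upper bound |
|---|---|---|---|
| Adversarial | Any | $n$ | $n$ |
| Random | Fixed | $\sqrt n$ | $\sqrt{n\log\log n}$ |
| Random | $\alpha\le n^{-1/2}$ | $\log n/\log\log n$ | $(\log n)^3(\log\log n)^2$ |

The first row adapts an example of Dumitrescu and Tóth (2017), and shows that some assumption on the order is necessary.

## 2. PRESENTATION ORDER AND THE CHOICE PARAMETER

Suppose that many patterns still to come would each found a new category. In a random order, two nearby patterns of this kind sometimes arrive in quick succession. The second joins the category founded by the first. On average, the box that they span contains a fixed fraction of the others. A high rate of category creation therefore exhausts its own supply.

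A positive choice parameter weakens this effect. A small box can then win a pattern that already lies in a larger box. A chain of such patterns can use up the new box's room for growth before the second pattern arrives. In a random order this takes on the order of $\alpha^{-2}$ trials or more, which is the source of the term $\alpha\sqrt n$.

Section 3 summarizes the algorithm. Section 4 studies a newly committed category, and Section 5 derives the upper bounds. Section 6 constructs lists that nearly attain them. Section 7 compares the results with other work on clustering.

## 3. SUMMARY OF THE ALGORITHM AND ITS GEOMETRY

**Inputs:** A list consists of $n\ge16$ patterns in $[0,1]^M$. Equal vectors may occur, and they count as different patterns. Pattern $a$ is complement coded as $I=(a,\mathbf 1-a)$. The $\ell_1$ norm is written $|\cdot|$, and the componentwise minimum is written $\wedge$. Time $t$ is the moment after trial $t$.

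**Parameters:** Throughout, $0<\rho<1$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is arbitrary. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M,\rho,\alpha_0$ and may change from line to line. Logarithms are natural.

**Choice, reset, and learning:** There is an unlimited supply of nodes, with all weights initially equal to 1. Nodes are tried in decreasing order of

$$T_j=\frac{|I\wedge w_j|}{\alpha+|w_j|},\tag{1}$$

with ties going to the smaller index. A node is reset if it fails the vigilance test $|I\wedge w_j|\ge\rho M$. The first node that passes codes the input, and its weight vector becomes $I\wedge w_j$.

**Boxes:** A committed node has $w_j=(u_j,\mathbf 1-v_j)$, where $R_j=[u_j,v_j]$ is the smallest box containing the patterns it has coded. Its size is $r_j=|v_j-u_j|$. Let $\oplus$ denote the smallest box containing its arguments, and let $d_j(a)$ be the $\ell_1$ distance from $a$ to $R_j$. Then

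$$|R_j\oplus a|=r_j+d_j(a),\qquad |w_j|=M-r_j,\qquad |I\wedge w_j|=M-r_j-d_j(a).$$

Nodes are thus tried in increasing order of the *cost*

$$\chi_j(a)=1-T_j=\frac{\alpha+d_j(a)}{\alpha+M-r_j}.\tag{2}$$

An uncommitted node has cost $\theta=(\alpha+M)/(\alpha+2M)>1/2$ and is never reset.

**Eligibility:** A committed category is *eligible* for $a$ if it passes the vigilance test and has cost at most $\theta$. The latter condition is the commitment test of Anagnostopoulos and Georgiopoulos (2002). With $D'=M^2/(\alpha+M)$, the two conditions read

$$d_j(a)\le h_j:=\min\{M(1-\rho)-r_j,\ \theta(D'-r_j)\}.\tag{3}$$

The eligible category of least cost codes $a$. If none is eligible, $a$ is called *novel*, and presenting it founds a new category. Define

$$D=\min\{M(1-\rho),D'\},\qquad s_j=D-r_j,\qquad A=\alpha+M-D,\qquad\kappa=\alpha/A.$$

Call $s_j$ the *slack* of category $j$. By induction from eqn (3), $s_j\ge0$. Since $A\ge M\rho$ and $A\ge\alpha+M-D'=\alpha/\theta$,

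$$\theta s_j\le h_j\le s_j,\qquad \kappa\le\min\Big\{\theta,\frac{\alpha}{M\rho}\Big\}.\tag{4}$$

Eqn (2) may be rewritten as

$$\kappa-\chi_j(a)=\frac{\kappa s_j-d_j(a)}{A+s_j}.\tag{5}$$

**Covered patterns:** A pattern is *covered* if it lies in some box. That box has cost at most $\kappa\le\theta$. The first node $j$ to be tried is therefore committed, and by eqn (5)

$$d_j(a)\le\kappa s_j\le\kappa D.\tag{6}$$

By eqn (4), this node is eligible. Hence a covered pattern causes no reset and founds no category. In particular, all categories are founded during the first pass. Properties of this kind are known from the analyses cited in Section 1.

Let $N$ be the number of categories, and let $L$ be the number of trials that present an uncovered pattern.

**Conservative limit:** For a given list and all sufficiently small $\alpha$, we have $\alpha\le n^{-1/2}$, and $\kappa D$ is less than every nonzero difference between corresponding components of two patterns. This is the meaning of the conservative limit here. Eqn (6) then forces $d_j(a)=0$ for covered patterns. Thus $L$ is exactly the number of trials on which a weight changes.

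## 4. GROWTH OF A NEWLY COMMITTED CATEGORY

Partition $[0,1]$ into grid intervals of equal length $\ell$, and the cube into the corresponding *cells*. Choose $\ell$ so small that $\delta=4M\ell$ satisfies

$$3\delta\le D,\qquad\frac{\alpha+\delta}{\alpha+M-\delta}<\theta-\frac{\delta}{M\rho}\tag{7}$$

for all $\alpha\in(0,\alpha_0]$. This is possible because both $D$ and

$$\theta-\frac{\alpha}{\alpha+M}=\frac{M^2}{(\alpha+M)(\alpha+2M)}$$

are bounded away from zero. Three properties will be needed.

**Pairing:** *Let $x$ and $y$ lie in one cell and be novel at time $t$. Suppose that the next trials present $x$, then some patterns that were covered at time $t$, and then $y$. If no box grows in size by more than $\delta$ between $x$ and $y$, then $y$ is coded by the category founded by $x$.*

When $y$ arrives, that category has size at most $\delta$. Its distance from $y$ is at most $\delta\le(D-\delta)/2$. It is eligible by eqn (4), and its cost is at most $(\alpha+\delta)/(\alpha+M-\delta)$.

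Every other category $k$ existed at time $t$ and was then ineligible for $y$. If it failed the vigilance test, it still fails, because $|R_k\oplus y|$ cannot decrease. Otherwise its cost exceeded $\theta$. Since then $d_k(y)$ has fallen by at most $\delta$, and the denominator of eqn (2), which is at least $M\rho$, has not increased. Its cost therefore exceeds $\theta-\delta/(M\rho)$. By eqn (7), the new category wins. ∎

**Slow drift:** *There is an integer $\tau\ge0$ with $\tau+1\ge c/\alpha^2$ for which the following holds from any state. If any list of covered patterns is presented in random order, then with probability at least $1/2$ no box grows by more than $\delta$ in the first $\tau$ trials (or in all trials, if there are fewer).*

Let $k=\lfloor\ell/(\kappa D)\rfloor$, $B=2M/\ell$, and $\tau=\lfloor k^2/(2e^2B)\rfloor$. By eqn (4), $\tau+1\ge c(k+1)^2\ge c/\alpha^2$. We may assume that $\tau\ge1$, and hence that $k\ge1$.

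Divide each grid interval into $k$ half-open parts of length $\ell/k\ge\kappa D$. If a box grows by more than $\delta$, one of its $2M$ faces moves by more than $2\ell$, and so crosses a whole grid interval. Each move ends at a component of the current input, and has length at most $\kappa D$ by eqn (6). Some $k$ inputs must therefore visit the $k$ parts in order.

There are $B$ choices of component, interval, and direction. Fix one. Let the list have $m$ patterns, of which $m_i$ lie in part $i$. We may assume that $m\ge k$. As in the first-moment bound for increasing subsequences (Hammersley, 1972), the probability of an ordered visit is at most

$$\binom{\tau}{k}\frac{m_1\cdots m_k}{k!\binom mk}\le\frac{\tau^k}{(k!)^2}\le\Big(\frac{e^2\tau}{k^2}\Big)^k\le\frac1{2B}.$$

Here we used $m_1\cdots m_k\le(m/k)^k\le\binom mk$. A union bound finishes the proof. ∎

**Triples:** *There are constants $\nu_0\ge3$ and $c_1>0$ such that every sequence of $\nu\ge\nu_0$ patterns has at least $c_1\nu^3$ subsequences $(x,p,y)$ that lie in one cell and satisfy $p\in x\oplus y$.*

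This is a standard use of the theorem of Erdős and Szekeres (1935) that any sequence of $m^2+1$ real numbers has a monotone subsequence of length $m+1$. Compare Bárány and Lehel (1987).

Put $\nu_0=\ell^{-M}2^{2^M}+1$. Among any $\nu_0$ terms, $2^{2^M}+1$ lie in one cell. Applying the theorem once to each component leaves three terms that are monotone in every component. These form a triple of the required kind. Averaging over all subsequences of length $\nu_0$ gives at least $\binom\nu3/\binom{\nu_0}3$ triples. ∎

## 5. FUZZY ART WITH RANDOM PRESENTATION ORDER

Let the first pass be in uniformly random order. Let $Z_t$ be the set of patterns uncovered at time $t$. None of them has been presented, and $Z_t$ decreases with $t$. Let $z_t$ be their number, and $\nu_t$ the number that are novel. When $z_t>0$, put

$$\pi_t=\frac{z_t}{n-t},\qquad q_t=\frac{\nu_t}{z_t}.$$

Given the past, trial $t+1$ presents an uncovered pattern with probability $\pi_t$, and a novel pattern with probability $\pi_tq_t$.

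For each power of two $Y$ with $1\le Y<2n$, *phase $Y$* consists of the times with $Y/2<z_t\le Y$. Fix stopping times $\sigma\le\sigma'$, and write $\mathbb E_\sigma$ for expectation given the first $\sigma$ trials. Among the times $t\in[\sigma,\sigma')$ of phase $Y$, let $L_Y$ count those followed by an uncovered pattern, and $N_Y$ those followed by a novel pattern.

**Categories in terms of uncovered inputs:** We first prove that

$$\mathbb E_\sigma\sum_YN_Y\le C\log n+C\sum_Y(\mathbb E_\sigma L_Y)^{2/3}\Big(1+\frac{\alpha^2n}{Y}\Big)^{1/3}.\tag{8}$$

The times with $\nu_t<\nu_0$ contribute at most $\sum_{t<n}\nu_0/(n-t)\le C\log n$.

Consider a time with $\nu_t\ge\nu_0$. Let $x$ be the pattern of trial $t+1$, and let $y$ be the next member of $Z_t$ to be presented after it. Call $t$ *successful* if the hypotheses of the pairing property hold. In that case let $G_t$ be the number of members of $Z_t$ in $x\oplus y$. Otherwise let $G_t=0$.

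The patterns counted by $G_t$ are covered once $y$ has been coded. No category is founded after $x$ until $y$ has been coded, so the next successful time comes no earlier. Different successful times thus count disjoint sets of patterns, and the sum of $G_t$ over phase $Y$ is at most $Y$.

Given the past and $x\in Z_t$, the remaining order consists of three independent parts:

- the order of $Z_t\setminus\{x\}$;
- the order of the other unpresented patterns;
- the interleaving of these two sequences.

The first makes $y$ uniform among $z_t-1$ patterns. The second satisfies the conclusion of the slow drift property with probability at least $1/2$. The third puts at most $\tau$ patterns between $x$ and $y$ with probability at least

$$1-\exp\Big(-\frac{(\tau+1)z_t}{2n}\Big)\ge\frac{c}{1+\alpha^2n/z_t}.$$

Sum over pairs $(x,y)$, and apply the triples property to the novel patterns listed in any fixed order. This gives

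$$\mathbb E_tG_t\ge\frac{c\,\nu_t^3}{(n-t)z_t(1+\alpha^2n/z_t)}=\frac{c\,\pi_tq_t^3z_t}{1+\alpha^2n/z_t}.$$

Let $\sum'$ run over the times $t\in[\sigma,\sigma')$ of phase $Y$ with $\nu_t\ge\nu_0$. Whether $t$ is such a time is known at time $t$. Hence

$$\mathbb E_\sigma{\sum}'\pi_tq_t^3\le C\Big(1+\frac{\alpha^2n}Y\Big),\qquad\mathbb E_\sigma{\sum}'\pi_t\le\mathbb E_\sigma L_Y.$$

By Hölder's inequality,

$$\mathbb E_\sigma{\sum}'\pi_tq_t\le\Big(\mathbb E_\sigma{\sum}'\pi_t\Big)^{2/3}\Big(\mathbb E_\sigma{\sum}'\pi_tq_t^3\Big)^{1/3}.$$

Summing over $Y$ proves eqn (8).

**Uncovered inputs in terms of categories:** Let $\Gamma\ge2$ be an integer, and suppose that at most $\Gamma$ categories exist at each time before $\sigma'$. Then

$$\mathbb E_\sigma L_Y\le\min\{Y,\ C\Gamma\log\Gamma\}.\tag{9}$$

The first bound is immediate. The second follows from the sample compression argument of Littlestone and Warmuth (1986), as follows.

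Condition on the history up to the first time at or after $\sigma$ that belongs to phase $Y$, if there is one. Let $Z$ be the uncovered set at that time. If $L_Y>m$, then the first $m$ members of $Z$ to be presented lie in at most $\Gamma$ boxes whose union contains less than half of $Z$.

Shrink each box to the smallest one containing the same members of this sample. Each box is then spanned by $2M$ sample members, allowing repetitions. The union is therefore specified by $b=2M\Gamma$ positions in $\{1,\dots,m\}$.

Fix these positions and condition on the patterns occupying them. This fixes the union. If it contains less than half of $Z$, the other sample members all fall in it with probability at most $2^{b-m}$. Thus $L_Y>m$ has conditional probability at most $m^b2^{b-m}$. This is at most $2^{-m/2}$ for $m\ge Cb\log b$. Summing over $m$ proves eqn (9).

**Combining the estimates:** Define

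$$\Phi(n)=\alpha\sqrt{n\log n}+(\log n)^3(\log\log n)^2.\tag{10}$$

Let $\sigma_\Gamma$ be the trial that founds category $\Gamma$, or $n$ if there is none. Apply eqns (8) and (9) between $\sigma_\Gamma$ and $\sigma_{2\Gamma}$, and write $\Lambda=\Gamma\log\Gamma$. There are $O(\log n)$ phases, and summing two geometric series gives

$$\sum_Y\min\{Y,\Lambda\}^{2/3}Y^{-1/3}\le C\Lambda^{1/3}.$$

Markov's inequality now yields

$$\mathbb P(N\ge2\Gamma)\le\frac C\Gamma\Big[\Lambda^{2/3}\log n+(\alpha^2n\Lambda)^{1/3}\Big]\mathbb P(N\ge\Gamma).$$

The factor multiplying $\mathbb P(N\ge\Gamma)$ equals

$$C\Big(\frac{(\log\Gamma)^2(\log n)^3}{\Gamma}\Big)^{1/3}+C\Big(\frac{\alpha^2n\log\Gamma}{\Gamma^2}\Big)^{1/3}.$$

Let $\Gamma_0=\lceil C_0\Phi(n)\rceil$, where $C_0$ is a large constant. The factor is then at most $1/8$ for $\Gamma_0\le\Gamma\le n$. Since $N\le n$,

$$\mathbb P(N\ge2^i\Gamma_0)\le8^{-i}\quad(i\ge0),\qquad\text{and so}\qquad\mathbb EN\le C\Phi(n).\tag{11}$$

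Next split the pass at the times $\sigma_{2^i\Gamma_0}$, and apply eqn (9) to each piece and phase. By eqn (11),

$$\mathbb EL\le C\log n\sum_{i\ge0}8^{-i}2^i\Gamma_0\log(2^i\Gamma_0)\le C\,\Phi(n)\log\Phi(n)\log n.\tag{12}$$

**Progress within the first pass:** Let $P_t$ be the probability that trial $t$ presents an uncovered pattern. Let $t'\le t$. Given the first $t'-1$ trials, the patterns of trials $t'$ and $t$ have the same distribution. Since boxes only grow, $P_t\le P_{t'}$. Given which patterns occupy the first $t$ trials, their order is uniform. Eqn (12), applied to this shorter list, therefore gives

$$P_t\le\frac{C\,\Phi(t)\log\Phi(t)\log t}{t}\qquad(16\le t\le n).\tag{13}$$

**Fixed choice parameter:** For this step only, constants may depend on $\alpha$. Since $\alpha/(\alpha+M)<\kappa$, the cells can be chosen so that, besides eqn (7),

$$\frac{\alpha+\delta}{\alpha+M}<\kappa-\frac\delta A.$$

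Suppose that $x$ founds a category and that the very next trial presents any $y$ in the same cell. Each older category $k$ was ineligible for $x$, so $d_k(x)>\kappa s_k$ by eqn (4). Hence $\chi_k(x)>\kappa$ and $\chi_k(y)>\kappa-\delta/A$. The new category is eligible and has smaller cost. It therefore codes $y$, whether or not $y$ was novel.

Let $Y_0$ be the least power of two that is at least $\sqrt n(\log n)^5$. Let $\sigma_*$ be the first time with $z_t\le Y_0$. Eqn (12) gives $\mathbb EL\le C\sqrt n(\log n)^{5/2}$. Only phases with $Y>Y_0$ occur before $\sigma_*$. By eqn (8), the expected number of categories founded by time $\sigma_*$ is at most

$$C\log n+C(\mathbb EL)^{2/3}(n/Y_0)^{1/3}\le C\sqrt n.$$

Now condition on the first $\sigma_*$ trials, and fix $p\in Z_{\sigma_*}$. Suppose that a trial $t$ with $\sigma_*<t<n$ founds a category at $x$, and that $p\in Z_t$. Let $\lambda_t(p)$ be the fraction of unpresented patterns $y$ that lie in the cell of $x$ and satisfy $p\in x\oplus y$. In all other cases put $\lambda_t(p)=0$.

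Trial $t+1$ covers $p$ with conditional probability at least $\lambda_t(p)$. Since $e^\lambda(1-\lambda)\le1$, the process

$$\mathbf 1\{p\in Z_t\}\exp\sum_{t'<t}\lambda_{t'}(p),\qquad t\ge\sigma_*,$$

is a nonnegative supermartingale starting at 1. Each $\lambda_t(p)$ is at most 1 and vanishes once $p$ is covered. The maximal inequality therefore gives

$$\mathbb P\Big(\sum_t\lambda_t(p)\ge u\Big)\le e^{1-u}.$$

Suppose that at least $k\ge\nu_0$ categories are founded after $\sigma_*$. Apply the triples property to the first $k$ founding patterns, in order of presentation. Each pattern is the middle term of at most $k^2$ triples. Hence at least $c_1k/2$ patterns are each the middle term of at least $c_1k^2/2$ triples.

For each triple $(x,p,y)$, the pattern $p$ is uncovered and $y$ is unpresented just after $x$ is coded. The triple thus contributes at least $1/n$ to $\sum_t\lambda_t(p)$. By Markov's inequality, the probability of at least $k$ such categories is at most

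$$\frac{2Y_0}{c_1k}\exp\Big(1-\frac{c_1k^2}{2n}\Big).$$

For large $C$, the sum of these bounds over $k\ge C\sqrt{n\log\log n}$ is $O(\sqrt n)$. Together with eqns (6) and (11)–(13), this proves the main result.

**THEOREM 1 (Stable Category Learning in Random Order):** *Consider Fuzzy ART with complement coding, fast learning, $0<\rho<1$, and $0<\alpha\le\alpha_0$. Present any list of $n\ge16$ patterns in $[0,1]^M$ once in uniformly random order, and afterwards in any manner. No reset or new category occurs after the first pass. With $\Phi$ as in eqn (10) and $C=C(M,\rho,\alpha_0)$, the following hold.*

*(a) The expected number of categories is at most $C\Phi(n)$.*

*(b) The expected number of inputs that arrive outside all boxes is at most $C\Phi(n)\log\Phi(n)\log n$. The probability that trial $t$ presents such an input satisfies eqn (13).*

*(c) In the conservative limit, the expected number of categories is $O((\log n)^3(\log\log n)^2)$. The expected number of trials, over all passes, with a reset or a weight change is $O((\log n)^4(\log\log n)^3)$. The implied constants depend only on $M$ and $\rho$.*

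*(d) For each fixed $\alpha>0$, the expected number of categories is at most $C(M,\rho,\alpha)\sqrt{n\log\log n}$.*

Conditioning on the multiset of samples shows that the theorem also applies to independent samples from any distribution.

## 6. CATEGORY PROLIFERATION WITH COMPLEMENT CODING

Assume now that $M\ge2$ and $\alpha\le M\rho$. Constants in this section depend only on $M$ and $\rho$. Since $D'\ge M/(1+\rho)\ge M(1-\rho)+M\rho^2/2$,

$$D=M(1-\rho),\qquad\frac{\alpha}{2M\rho}\le\kappa\le\frac12,\qquad h_j\ge\min\{s_j,\delta_0\},\quad\text{where }\delta_0=\frac{M\rho^2}4.\tag{14}$$

For a lower bound in random order it suffices to use $n$ independent samples from some distribution. Given their multiset, the order is uniform, so some fixed list does at least as well as the average.

**The patterns:** Put $\eta=\kappa\rho D/M$ and $\gamma=1-\kappa/2$. For $0\le\xi\le\eta$ and $0\le\lambda\le D$, define

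$$x(\xi)=(\xi,\eta-\xi,0,\dots,0),\qquad p(\lambda)=(\eta,\eta,0,\dots,0)+\frac\lambda M(1,\dots,1).$$

These points lie in the cube because $\eta\le\rho$. Put $S_0=D$, and for $i\ge1$ put

$$S_i=(D-\eta)\gamma^{i-1},\qquad p_i=p(D-\eta-S_i).$$

The box $x(\xi)\oplus p_i$ has slack $S_i$, and $S_{i-1}-S_i\le\kappa S_{i-1}/2$.

Let $H$ be the least integer with $\gamma^{H-1}\le\eta/(4D)=\kappa\rho/(4M)$. Then

$$H\le\frac C\alpha\log\Big(2+\frac1\alpha\Big),\qquad\gamma^H<\frac\rho2,\qquad\frac{2S_{fH}}\eta\le2^{-f}\quad(f=1,2,\dots).\tag{15}$$

**The anchor:** Let $\Omega$ be the closed set consisting of all $p_i$ and all $p(\lambda)$ with $D-\eta\le\lambda\le D$. Found a category at $p_1=p(0)$. Then repeatedly present the farthest point of $\Omega$ for which this category is eligible.

Every step makes progress, since $h_j\ge s_j/2$ and $S_i-S_{i+1}\le S_i/4$. By eqn (14), two successive steps either reach $p(D)$ or advance by more than $\delta_0$. Thus an *opening sequence* of $J\le2D/\delta_0+3$ patterns builds the box $p(0)\oplus p(D)$. Call this box the *anchor*. It has slack zero, contains $\Omega$, and contains no $x(\xi)$.

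**Travelers:** A category subsequently founded by some $x(\xi)$ is a *traveler*. Its *position* is 0 while it is a point, and is $i$ when its box is $x(\xi)\oplus p_i$. Suppose that all further inputs are points of $\Omega$ or points $x(\xi)$, and that each of the latter has so far founded a category. The dynamics then obey three rules.

(i) *A pattern $p(\lambda)$ with $\lambda\ge D-\eta$ changes nothing, and $p_i$ can only move one traveler forward to position $i$.* Indeed, these patterns are covered by the anchor. The distance from a traveler to such a $p(\lambda)$ is at least its slack, so eqn (6) prevents the traveler from winning it.

(ii) *No traveler overtakes an older one.* For a traveler with slack $s$ and position less than $i$, the cost of $p_i$ is

$$1-\frac{A-\alpha+S_i}{A+s}.$$

This increases with $s$, and ties go to the older category.

(iii) *If a traveler has position $i-1$ and all older travelers have positions at least $i+H$, then it wins $p_i$.* Since $A/(A+D)\ge\rho$, its value in eqn (5) is at least $\kappa\rho S_{i-1}/(2A)$. The value for an older traveler is at most $\kappa\gamma^HS_i/A$, which is smaller by eqn (15). The value for the anchor is zero. Younger travelers lose by the comparison in (ii).

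**The distribution:** Let $K=\lfloor c_0\sqrt n/H\rfloor$, where $c_0$ is a small constant, and let $\varepsilon=8K/n$. We will show that $\mathbb EN\ge c(K+1)$. This is trivial if $K=0$. Otherwise, for small $c_0$, we have $n\ge2J$ and $\varepsilon\le1/4$. Assign probabilities as follows.

- Each pattern of the opening sequence receives $1/(2J)$.
- The patterns $x(\xi)$ receive total probability $\varepsilon$, with $\xi$ uniform on $[0,\eta]$.
- For $g\ge1$ and $(g-1)H<i\le gH$, the pattern $p_i$ receives an additional
$$\frac1{16H}\Big(\frac1{g^2}+\frac{\mathbf 1\{g\le2K\}}K\Big).$$

The third item totals less than $1/4$. The remaining probability goes to $p(D)$.

With probability at least $(2J)^{-J}\ge c$, the first $J$ samples form the opening sequence. Condition on this event, restart the clock, and extend the samples to an infinite independent sequence. Let $b_j$ be the trial that presents the $j$th pattern of the form $x(\xi)$, and call that pattern $x(\xi_j)$.

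**Travel times:** Define stopping times by $W(0,i)=0$, $W(j,0)=b_j$, and, for $i,j\ge1$,

$$W(j,i)=\text{the first trial after }\max\{W(j,i-1),\,W(j-1,i+H)\}\text{ that presents }p_i.$$

As long as every $x(\xi)$ has founded a category, rules (i)–(iii) and induction on time show that traveler $j$ has position at least $i$ after trial $W(j,i)$. We claim that

$$\mathbb E[W(j,fH)-b_j]\le CH^2f^4\qquad(j\le K,\ f\ge1).\tag{16}$$

Unfold the recursion into a maximum over paths, as is usual for queues in series (Glynn & Whitt, 1991). A path starts at $(j-q,0)$ at time $b_{j-q}$, for some $0\le q<j$, and ends at $(j,fH)$. Its steps have the forms

$$(k,i-1)\to(k,i)\qquad\text{or}\qquad(k-1,i+H)\to(k,i),$$

and each step waits for the next $p_i$. Let $V_q$ be the longest duration of a path starting at $(j-q,0)$. Then

$$W(j,fH)-b_j=\max_{0\le q<j}\{V_q-(b_j-b_{j-q})\}.\tag{17}$$

Put $g=f+q$. A path has $gH$ steps of the first form and $q$ of the second. There are therefore at most $2^{2gH}$ paths, each has at most $2gH$ steps, and none visits a position beyond $gH$.

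Every awaited pattern has probability at least $1/(16H\omega)$ for $\omega=g^2$. The same holds for $\omega=K$ if $g\le2K$. Along a fixed path the waits are independent and geometric. A geometric variable $X$ with success probability at least $\mu$ satisfies $\mathbb Ee^{\mu X/2}\le2$. Summing over paths gives $\mathbb E\exp(V_q/(32H\omega))\le16^{gH}$. By Jensen's inequality,

$$\mathbb E\exp\Big(\frac{V_q}{32H^2\omega}\Big)\le16^g.\tag{18}$$

With $\omega=g^2$, eqn (18) gives $(\mathbb EV_q^2)^{1/2}\le CH^2g^3$. If $q>f$, then $g<2q<2K$, and the choice $\omega=K$ gives

$$\mathbb P(V_q>256H^2Kq)\le16^{2q}e^{-8q}\le4^{-q}.$$

Also, for small $c_0$,

$$\mathbb P(b_j-b_{j-q}\le256H^2Kq)\le\binom{256H^2Kq}{q}\varepsilon^q\le(2048\,e\,c_0^2)^q\le4^{-q}.$$

For $q>f$, the $q$th term in eqn (17) is thus positive with probability at most $2\cdot4^{-q}$. Bound the maximum by the sum of the positive parts, and use the Cauchy–Schwarz inequality. The expectation is at most

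$$\sum_{q\le f}CH^2f^3+\sum_{q>f}CH^2q^32^{-q}\le CH^2f^4.$$

This proves eqn (16), with $C$ independent of $c_0$.

**Counting the travelers:** The distance from $x(\xi_k)$ to traveler $j$ is at least $|\xi_k-\xi_j|$. Suppose that $x(\xi_k)$ is the first such pattern that fails to found a category. Then $|\xi_k-\xi_j|$ is at most the slack of some traveler $j<k$. That slack is at most $S_{(f-1)H}$, where $f\ge1$ is least with $b_k<W(j,fH)$.

The $\xi$'s are independent of all the times $b$ and $W$. Given those times, eqn (15) bounds the probability of $|\xi_k-\xi_j|\le S_{(f-1)H}$ by $2^{1-f}$. The probability of a failure with $k\le K$ is therefore at most

$$\sum_{j<K}\sum_{f\ge1}2^{1-f}\,\mathbb E\,\#\{k>j:b_k<W(j,fH)\}.$$

By Wald's identity, the last expectation equals $\varepsilon\,\mathbb E[W(j,fH)-b_j]$. By eqn (16), the sum is at most $C\varepsilon KH^2\le8Cc_0^2$, which is at most $1/4$ for small $c_0$.

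Moreover $\mathbb Eb_K=n/8$, so $\mathbb P(b_K>n/2)\le1/4$. With conditional probability at least $1/2$, the anchor and $K$ travelers are thus founded within the first $n$ samples. Hence

$$\mathbb EN\ge c(K+1)\ge\frac{c\,\alpha\sqrt n}{\log(2+1/\alpha)}.\tag{19}$$

**Adversarial order:** The next construction adapts the sliding squares of Dumitrescu and Tóth (2017). For any integer $K\ge1$, put

$$Q=\Big\lceil\frac{1-\rho}{\delta_0}\Big\rceil,\qquad\Delta=\frac{1-\rho}{Q\lceil K/\rho\rceil}.$$

For $k=1,\dots,K$, take the cube of side $1-\rho$ with lower corner $(k\Delta,\rho-k\Delta,0,\dots,0)$. Present this corner. Then walk to the opposite corner in steps of length $(1-\rho)/Q$, raising one component at a time and leaving the second component until last.

Each point of this walk lies outside all earlier cubes: either its second component is too small or its first is too large. Those cubes have slack zero and are ineligible. The corner therefore founds a category, which codes the rest of the walk by eqn (14). Thus $m=K(MQ+1)$ patterns produce $K$ categories. Padding with repeated patterns gives at least $cn$ categories for every $n$.

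**Small choice parameter:** Give the $i$th of these $m$ patterns probability proportional to $(8m)^{-i}$. Pattern $i+1$ first appears before pattern $i$ with probability at most $1/(8m)$. The first appearances are therefore in the intended order with probability at least $7/8$.

The last pattern has probability at least $(8m)^{-m}$. If $n\ge8(8m)^m$, it appears within $n$ trials with probability at least $7/8$. This permits $K=\lfloor c\log n/\log\log n\rfloor$, and the case $K=0$ is again trivial.

Corresponding components of the patterns differ by multiples of $\Delta$. If $\kappa D<\Delta$, repeated patterns change nothing, by eqn (6), and so $\mathbb EN\ge3K/4$. Otherwise $\alpha\ge c/\log n$, and eqn (19) already gives at least $c\log n/\log\log n$. Taking the better of the two random constructions proves the following.

**THEOREM 2 (Unavoidable Proliferation):** *Consider Fuzzy ART with complement coding and fast learning, with $M\ge2$, $0<\rho<1$, and $0<\alpha\le M\rho$. There is $c=c(M,\rho)>0$ such that, for every $n\ge16$, some list of $n$ patterns, possibly with repetitions, satisfies*

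$$\mathbb EN\ge c\left(\frac{\alpha\sqrt n}{\log(2+1/\alpha)}+\frac{\log n}{\log\log n}\right)$$

*in uniformly random order. Some ordered list of $n$ patterns produces at least $cn$ categories.*

## 7. COMPARISON WITH OTHER CLUSTERING RESULTS

Dumitrescu and Tóth (2017) showed that greedy on-line unit clustering has an unbounded competitive ratio in two or more dimensions. Their example depends on an adversarial order. Random order is known to help other on-line clustering methods, notably the facility location algorithm of Meyerson (2001). In that algorithm a facility, once opened, remains useful to every nearby point. A Fuzzy ART box can exhaust its slack and then reject points arbitrarily close to it. The proof above therefore measures progress by the patterns that the boxes actually contain.

Under the assumptions of Theorem 2, the two theorems locate a transition in the choice parameter. Fix $M$ and $\rho$, and let $\alpha$ depend on $n$. The worst-case expected number of categories in random order is bounded by a power of $\log n$ if and only if $\alpha\sqrt n$ is so bounded. For each fixed $\alpha$ in this range, the growth exponent is exactly $1/2$.

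Two gaps remain: the factor $\sqrt{\log\log n}$ for fixed $\alpha$, and the power of $\log n$ in the conservative limit. The constants obtained from the triples property are doubly exponential in $M$, so the upper bounds are informative for long lists in fixed dimension.
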